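# The Best Approximation Ratio of Itakura–Saito and Gaussian k-Clustering Is Θ(k)

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well $k$-means clustering can be approximated under the Itakura–Saito divergence and under the Kullback–Leibler divergence between multivariate Gaussians. Known guarantees for these problems deteriorate with the numerical range of the data, and it has been open what is possible on unrestricted inputs. We regard both objectives as the within-group term of a generalized entropy index of matrix-valued benefits, and bound this term from both sides by means of a submodular function. This gives an $O(k)$-approximation in polynomial time for every fixed $k$, in arbitrary dimension, and an $O(k^3)$-approximation in time polynomial also in $k$. We show that the linear ratio is optimal: for every $k\ge4$ and $\varepsilon>0$, a ratio of $k/2-1+1/(2k)-\varepsilon$ is NP-hard to achieve. In particular, the approximation schemes known for bounded data do not extend to all inputs unless P = NP.

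## 1 Introduction

Clustering under the Itakura–Saito (IS) divergence
$$\sum_j\Big(\frac{x_j}{c_j}-1-\ln\frac{x_j}{c_j}\Big)$$
has been used since the early days of speech coding (Linde, Buzo, and Gray 1980). It is a standard instance of Bregman clustering (Banerjee et al. 2005). Its matrix form is the problem of summarizing many Gaussians by $k$ Gaussians in Kullback–Leibler (KL) divergence (Goldberger and Roweis 2004; Davis and Dhillon 2006).

Ackermann, Blömer, and Sohler (2010) give a $(1+\varepsilon)$-approximation for IS clustering with fixed $k$ when all coordinates lie in a fixed interval $[\lambda,\upsilon]\subset(0,\infty)$. Its running time is exponential in a power of $\upsilon/\lambda$. Seeding and coreset methods also pay for the range of the data, in ratio or in time (Ackermann and Blömer 2009; Lucic, Bachem, and Krause 2016). These methods compare the divergence with one fixed quadratic form, which is impossible on the whole positive orthant. They leave open the question "What approximation ratio is achievable when the data are unrestricted?"

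Our view of the objective comes from the work of Jin et al. (2022) on fair classification. Following Speicher et al. (2018), they use the additive decomposability of the generalized entropy (GE) index (Shorrocks 1980). The IS objective is the within-group term of the index of order zero. We give each group a budget, use decomposability to express the budget through a submodular function, and round the resulting convex relaxation. In a loosely similar way, Jin et al. impose a budget on the index and make the constrained problem convex by randomization.

The closest earlier works are Ackermann, Blömer, and Sohler (2010) for algorithms and Ackermann, Blömer, and Scholz (2011) for hardness. The latter transfer NP-hardness from Euclidean $k$-means to Bregman clustering. Such a transfer cannot exclude approximation schemes for fixed $k$, because Euclidean $k$-means has one. For KL clustering of discrete distributions, Chaudhuri and McGregor (2008) obtain an $O(\log n)$ ratio without range assumptions, and Cicalese and Laber (2018) prove APX-hardness. There a center may be any mixture of the inputs. Here it must be a single Gaussian, so their bounds do not apply.

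Several of our tools are borrowed. Like Chaudhuri and McGregor, we begin with a metric proxy; ours is the metric of Sra (2016). Threshold rounding of Lovász extensions is used in submodular cost allocation (Chekuri and Ene 2011), and the connection between such allocation problems and covering is known (Svitkina and Tardos 2010). Our filtering step follows Lin and Vitter (1992).

Our contributions are as follows.

(i) We prove that IS clustering is NP-hard to approximate within $\Omega(k)$, even for constant $k$.

(ii) We bound the cost of a group of positive definite matrices from both sides by a submodular function and metric terms. The constants are independent of dimension and conditioning.

(iii) We give a matching $O(k)$-approximation for fixed $k$ and an $O(k^3)$-approximation for all $k$. To our knowledge, these are the first efficient algorithms for unrestricted inputs whose ratio depends only on $k$.

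## 2 Problem Formulation

The difficulty of unrestricted data already appears in one dimension.

**Example 1.** A group consists of $n-1$ points equal to $1$ and one exceptional point. If that point is $1/\Gamma$ with $\Gamma>1$, the IS cost of the group is at most $\ln\Gamma$. If it is $\Gamma$, the cost is at least $(n-1)\ln\Gamma-n\ln n$.

A small outlier pays only for itself, whereas a large outlier makes the whole group pay. Once the group has paid, more outliers of the same kind add little. This sharing of cost drives both our hardness result and our algorithms.

### 2.1 Generalized Entropy of Matrix-Valued Benefits

Let $A_1,\dots,A_n$ be positive definite $d\times d$ matrices with positive integer weights $w_i$ of total $w$. For nonempty $C\subseteq[n]$, let $w(C)=\sum_{i\in C}w_i$ and $M_C=\sum_{i\in C}w_iA_i/w(C)$.

**Definition 1.** The GE index of order zero of $C$ is $I_0(C)=F(C)/w(C)$, where
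$$F(C)=w(C)\ln\det M_C-\sum_{i\in C}w_i\ln\det A_i .$$
We set $F(\emptyset)=0$.

For $d=1$ this is the usual index with parameter $\alpha=0$. Define
$$D(A,M)=\operatorname{tr}(M^{-1}A)-\ln\det(M^{-1}A)-d\ \ge 0 .$$
Direct expansion gives, for every $M\succ0$,
$$\sum_{i\in C}w_iD(A_i,M)=F(C)+w(C)D(M_C,M).\tag{1}$$
Summing (1) over a partition $C_1,\dots,C_k$ yields additive decomposability:
$$I_0([n])=\underbrace{\sum_g\frac{w(C_g)}{w}I_0(C_g)}_{\text{within-group term}}+\underbrace{\sum_g\frac{w(C_g)}{w}D(M_{C_g},M_{[n]})}_{\text{between-group term}} .$$

The index of two equally weighted matrices is
$$S(A,R)=\ln\det\frac{A+R}{2}-\frac12\ln\det A-\frac12\ln\det R .$$
Sra (2016) proves that $\sqrt S$ is a metric on positive definite matrices. This theorem and (1) give, respectively,
$$S(A,R)\le2S(A,M)+2S(M,R),\qquad 2S(A,M)\le D(A,M).\tag{2}$$
Scale invariance also extends: $F$, $D$ and $S$ are unchanged when every matrix $A$ is replaced by $GAG^\top$ for an invertible $G$.

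### 2.2 Applying GE to Clustering

By (1), $F(C)$ is the least total divergence from the members of $C$ to a common center. It covers three familiar objectives.

- **IS clustering.** For diagonal matrices, $D$ is the IS divergence between the diagonals.
- **Clustering of Gaussians.** Represent $N(m,\Sigma)$ by $\begin{pmatrix}\Sigma+mm^\top&m\\ m^\top&1\end{pmatrix}$. Such matrices are closed under averaging, and $D$ between them is twice the KL divergence.
- **Clustering of points with full covariances.** For inputs $N(x_i,s^2I)$, we have $F(C)=w(C)\ln\det(I+s^{-2}\operatorname{Cov}(C))$. This is a regularized form of the determinant criterion of Scott and Symons (1971).

### 2.3 The Clustering Problem

Given $k\le n$, we consider
$$\mathrm{OPT}=\min\Big\{\sum_{g=1}^kF(C_g)\ :\ C_1,\dots,C_k\text{ partition }[n]\Big\},\tag{3}$$
where empty groups are allowed. The inputs are rational, and $d$ is part of the input. Our running times treat arithmetic, logarithms and spectral decompositions as exact operations.

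## 3 A Lower Bound Linear in k

Our first theorem shows that range assumptions cannot be dropped from the known approximation schemes. Its proof is in Appendix A.

**Theorem 1.** *Fix $\varepsilon>0$. The following hold for IS clustering with unit weights and with entries in $\{1,\Gamma\}$, where $\Gamma$ is polynomial in $n$.*

1. *For every fixed $k\ge4$, approximation within $\frac k2-1+\frac1{2k}-\varepsilon$ is NP-hard.*
2. *Under the Unique Games Conjecture, for every fixed $k\ge3$, approximation within $\frac k2-\varepsilon$ is NP-hard.*
3. *If $k$ is part of the input, approximation within $c\ln n$ is NP-hard for some constant $c>0$.*

The reduction occupies the $k$ groups with $k$ heavily repeated points. Each remaining point must join one of them and is then a large outlier in some coordinate. Choosing few coordinates to pay for is a vertex cover problem in a $k$-partite hypergraph.

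## 4 Submodular Bounds on the Within-Group Term

To separate the two kinds of outlier in Example 1, we fix a reference matrix $R$ and split off the part of each input that exceeds $2R$. For a symmetric matrix $X$, let $X_+$ be the matrix obtained by replacing its negative eigenvalues by zero.

**Definition 2.** For $R\succ0$ and $W>0$, the *excess* of $A_i$ over $R$ is
$$B_i=R^{1/2}\big(R^{-1/2}A_iR^{-1/2}-2I\big)_+R^{1/2}.$$
The *excess cost* and the *metric cost* of $C\subseteq[n]$ are
$$f_{R,W}(C)=W\ln\frac{\det\big(R+W^{-1}\sum_{i\in C}w_iB_i\big)}{\det R},\qquad s_R(C)=\sum_{i\in C}w_iS(A_i,R).$$

**Theorem 2.** *The function $f=f_{R,W}$ is nondecreasing and submodular, with $f(\emptyset)=0$. For every nonempty $C$, every $R'\succ0$ and every $W'>0$,*
$$F(C)\le12s_R(C)+\Big(1+\frac{2w(C)}W\Big)f(C),\tag{4}$$
$$f(C)\le2F(C)+4W\,S(R,M_C)+34s_R(C),\tag{5}$$
$$f_{R',W'}(C)\le\Big(1+\frac{4W'}W\Big)f(C)+8W'S(R,R')+34s_{R'}(C).\tag{6}$$
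*Moreover, $f_{R,w}(C)\le12w\,s_R(C)$.*

The proof is in Appendix B. Inequalities (4) and (5) show that $s_R(C)+f(C)$ describes $F(C)$ up to constants when $R$ is near the mean of $C$ and $W$ is near its weight. Inequality (6) allows us to change the reference. The matrices need not commute.

## 5 Approximation Algorithms

We first compute a set $K$ of at most $k$ inputs, called *anchors*, that minimizes
$$\Phi=\sum_iw_i\min_{R\in K}S(A_i,R)$$
up to an absolute constant factor. This is weighted $k$-median with squared metric distances, which has a deterministic polynomial-time constant-factor approximation (Mettu and Plaxton 2003). If $\Phi=0$, grouping equal inputs is optimal, so we assume $\Phi>0$.

A *template* is a triple $p=(R_p,W_p,b_p)$ consisting of

- an anchor $R_p\in K$,
- a weight $W_p\in[1,2w)$ that is a power of two, and
- a budget $b_p=2^t\Phi/k\le15000\,w\Phi$, where $t\ge0$ is an integer.

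The set $\mathcal P$ of templates has size $O(k\log^2(2w))$. Write
$$f_p=f_{R_p,W_p},\qquad c_{ip}=S(A_i,R_p)+b_p/W_p .$$
The term $b_p/W_p$ charges every member for the shared cost. It keeps (4) under control even if rounding makes a group much heavier than $W_p$.

We relax sets to fractional memberships through the Lovász extension
$$\hat f(y)=\int_0^\infty f(\{i:y_i>t\})\,dt,\qquad y\in\mathbb R_{\ge0}^n .$$
For nondecreasing submodular $f$ with $f(\emptyset)=0$, this extension is convex, nondecreasing and positively homogeneous, and hence subadditive. Its value and a subgradient can be computed by sorting (Lovász 1983). The definition implies
$$y_i\ge\theta>0\text{ for all }i\in C\quad\Longrightarrow\quad f(C)\le\hat f(y)/\theta.\tag{7}$$

**Algorithm 1: Clustering with budgets**

For each list of $m\le k$ templates, indexed by $g=1,\dots,m$ and with repetition allowed:

1. Seek $y_{ig}\ge0$ with $\sum_gy_{ig}=1$ for all $i$ such that
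$$\hat f_g(y_{\cdot g})\le2b_g\ \text{ for all }g,\qquad\sum_{i,g}w_ic_{ig}y_{ig}\le3\sum_gb_g .$$
Discard the list if no such $y$ is found.
2. Assign each $i$ to a group minimizing $c_{ig}$ among those with $y_{ig}\ge1/(2k)$.

Output the cheapest partition obtained.

**Theorem 3.** *Algorithm 1 returns a partition of cost $O(k)\cdot\mathrm{OPT}$, with an absolute implied constant. Its running time is $(2k\log(2w))^{O(k)}$ times a fixed polynomial in the input length.*

The proof is in Appendix C. For unit weights, the running time is $(2k)^{O(k)}$ times a fixed polynomial. Since Theorem 1 holds for constant $k$, no dependence of the running time on $k$ permits a ratio of $o(k)$ unless P = NP.

The enumeration can be avoided by choosing the templates fractionally as well. Appendix D gives this algorithm and proves its guarantee.

**Theorem 4.** *A partition of cost $O(k^3)\cdot\mathrm{OPT}$ can be computed in time polynomial in the input length, with $k$ part of the input.*

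## 6 Summary

We treated IS and Gaussian clustering as minimization of the within-group term of GE. Unless P = NP, the best ratio achievable in polynomial time for fixed $k$ is $\Theta(k)$ for both problems. The constant in our upper bound is large and has not been optimized. We do not determine the sharp constant, whether $k=2$ admits an approximation scheme, or whether the ratio $O(k)$ can be reached in time polynomial in $k$.

## Appendix A: Proof of Theorem 1

Consider a hypergraph $(V,E)$ with a given partition $V=V_1\cup\dots\cup V_k$. Assume that $E\neq\emptyset$ and that every edge is nonempty and has at most one vertex in each part. Let $\tau\ge1$ be the least size of a vertex set meeting all edges. We use two known results.

- For $k$-uniform instances, approximating $\tau$ within $\frac k2-1+\frac1{2k}-\varepsilon$ is NP-hard for $k\ge4$. Under the Unique Games Conjecture, the same holds with $\frac k2-\varepsilon$ for $k\ge3$ (Guruswami, Sachdeva, and Saket 2015).
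- With singleton parts the problem is set cover, which is NP-hard to approximate within a constant multiple of the logarithm of the instance size (Dinur and Steurer 2014).

It suffices to show, for every fixed $\eta\in(0,1)$, that a $\rho$-approximation for IS clustering gives a $\rho\frac{1+\eta}{1-\eta}$-approximation for $\tau$ through a polynomial reduction that preserves $k$.

**Construction.** The coordinate set is the disjoint union $\Omega=V\cup Q_1\cup\dots\cup Q_k$, with $|Q_g|=k|V|$. Put $d=|\Omega|$ and $N=\lceil|E|d/\eta\rceil$. We create the following $n=kN+|E|$ subsets $X_i\subseteq\Omega$:

- for each $g$, $N$ copies of the *hub* $H_g=\Omega\setminus(V_g\cup Q_g)$;
- for each edge $e$, the set $e\cup\bigcup_{g:\,e\cap V_g=\emptyset}Q_g$.

Point $i$ equals $\Gamma=(3n)^{\lceil1/\eta\rceil}$ on $X_i$ and $1$ elsewhere. For a group $C$, define
$$U_C=\bigcup_{i\in C}X_i,\qquad\pi(C)=\sum_{i\in C}|U_C\setminus X_i| .$$

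**Lemma 1.** *For every group $C$, $\ (1-\eta)\,\pi(C)\ln\Gamma\le F(C)\le\pi(C)\ln\Gamma$.*

*Proof.* Fix a coordinate, and let $q$ be the fraction of $C$ on which it equals $\Gamma$. If $q=0$, it contributes nothing to $F(C)$ or $\pi(C)$. Otherwise $q\ge1/n$. The coordinate contributes $|C|(1-q)$ to $\pi(C)$ and
$$|C|\big[\ln(q\Gamma+1-q)-q\ln\Gamma\big]$$
to $F(C)$. The bracket lies between $(1-q)\ln\Gamma+\ln q$ and $(1-q)\ln\Gamma$. Finally,
$$-\ln q=-q\ln q-(1-q)\ln q\le(1-q)(1+\ln n)\le\eta(1-q)\ln\Gamma.\qquad\square$$

**Lemma 2.** *Some partition into $k$ groups has total $\pi$-cost at most $(1+\eta)N\tau$. From any such partition of total $\pi$-cost $P$, a vertex cover of size at most $P/N$ can be found in polynomial time.*

*Proof.* Let $Y$ be a minimum cover. Put all copies of $H_g$ in group $g$. Put each edge $e$ in a group $g$ for which $e\cap V_g\cap Y\ne\emptyset$. The union of group $g$ is then contained in $H_g\cup(Y\cap V_g)$. The hubs pay at most $N\tau$ in total, and the edges pay at most $|E|d\le\eta N\tau$.

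For the second claim, return $V$ if $P\ge N|V|$. Otherwise choose, for each $g$, a group $C_g$ with at least $N/k$ copies of $H_g$. No member of $C_g$ contains $Q_g$, since those copies would then pay at least $(N/k)|Q_g|=N|V|$.

Every other hub contains $Q_g$, so $C_g$ contains no other hub. Thus $C_1,\dots,C_k$ are distinct, they are all the groups, and $C_g$ holds all $N$ copies of $H_g$. Also, every edge in $C_g$ meets $V_g$. Hence $Y=\bigcup_g(U_{C_g}\cap V_g)$ is a cover, and the hubs alone pay at least $N|Y|$. $\square$

By the two lemmas, a $\rho$-approximate clustering has $P\le\rho\frac{1+\eta}{1-\eta}N\tau$ and yields the required cover. This proves Theorem 1.

## Appendix B: Proof of Theorem 2

Let $\varphi(t)=t-1-\ln t$ and $\sigma(t)=\ln\frac{1+t}{2\sqrt t}$. If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $M^{-1}A$, then
$$D(A,M)=\sum_j\varphi(\lambda_j),\qquad S(A,M)=\sum_j\sigma(\lambda_j).$$
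Both functions are nonnegative, and $\sigma(t)=\sigma(1/t)$.

**Lemma 3.**

1. *$\varphi\le4\sigma$ on $(0,1]$, and $\varphi\le6\sigma$ on $(0,2]$.*
2. *For $t\ge2$, $\sigma(t)\ge1/17$ and $\ln(t-1)\le12\sigma(t)$.*
3. *$\varphi(t)\ge(1-t)^2/2$ on $(0,1]$, and $t\le2\varphi(t)+2$ for all $t>0$.*

*Proof.* We have $\sigma'(t)=\frac{t-1}{2t(1+t)}$ and $\varphi'(t)=2(1+t)\sigma'(t)$. Integrating from $1$ gives part 1.

For part 2, $\sigma$ increases on $[1,\infty)$ and $\sigma(2)=\operatorname{artanh}(1/17)$. The inequality $1/(t-1)\le12\sigma'(t)$ is equivalent to $(5t-3)(t-2)\ge0$, and we integrate it from $2$.

Part 3 follows from $\varphi''\ge1$ on $(0,1]$ and from $t\ge2\ln t$. $\square$

Put $\bar A_i=A_i-B_i$. The eigenvalues of $R^{-1}\bar A_i$ are those of $R^{-1}A_i$ truncated at $2$. By construction and Lemma 3,
$$0\prec\bar A_i\preceq2R,\quad0\preceq B_i\preceq A_i,\quad D(\bar A_i,R)\le6S(A_i,R),\quad\operatorname{rank}B_i\le17S(A_i,R).\tag{8}$$
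Let $Z_C=R+W^{-1}\sum_{i\in C}w_iB_i$. Expanding as in (1), we get for every $Z\succ0$
$$W\,D(R,Z)+\sum_{i\in C}w_i\operatorname{tr}(Z^{-1}B_i)=f(C)+W\,D(Z_C,Z).\tag{9}$$
The left side is therefore at least $f(C)$, with equality at $Z=Z_C$.

### B.1 Submodularity and the Bound for W = w

For $i\notin C$,
$$f(C\cup\{i\})-f(C)=W\ln\det\Big(I+\frac{w_i}WB_i^{1/2}Z_C^{-1}B_i^{1/2}\Big).$$
This is nonnegative. It does not increase as $C$ grows, because $Z_C^{-1}$ decreases in the semidefinite order. So $f$ is nondecreasing and submodular.

If $W=w$, Lemma 3 gives
$$f(\{i\})\le w\ln\det(I+R^{-1}B_i)\le12w\,S(A_i,R).$$
Subadditivity and $w_i\ge1$ then give $f(C)\le12w\,s_R(C)$.

### B.2 Proof of (4)

By invariance, assume $R=I$. Write $Z=Z_C\succeq I$. Since $\det A_i\ge\det\bar A_i$,
$$D(A_i,Z)\le D(\bar A_i,Z)+\operatorname{tr}(Z^{-1}B_i).$$
Direct expansion gives
$$D(\bar A_i,Z)=D(\bar A_i,I)+D(I,Z)+\operatorname{tr}\big((I-Z^{-1})(I-\bar A_i)\big).$$
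Because $I-Z^{-1}\succeq0$, replacing $I-\bar A_i$ by $(I-\bar A_i)_+$ can only increase the last term. That term is thus at most
$$\tfrac12\|I-Z^{-1}\|_F^2+\tfrac12\|(I-\bar A_i)_+\|_F^2\le D(I,Z)+D(\bar A_i,I),$$
by part 3 of Lemma 3. With (8), we obtain
$$D(A_i,Z)\le12S(A_i,R)+2D(R,Z)+\operatorname{tr}(Z^{-1}B_i).$$

Multiply by $w_i$ and sum over $C$. By (1), the left side is at least $F(C)$. By (9), $D(R,Z)\le f(C)/W$ and the weighted traces sum to at most $f(C)$. This proves (4).

### B.3 Proofs of (5) and (6)

**Lemma 4.** *For every $M\succ0$ there are orthogonal projections $\Pi_i$ of rank at most $17S(A_i,R)$ such that*
$$f_{R,W}(C)\le4W\,S(R,M)+\sum_{i\in C}w_i\operatorname{tr}\big(\Pi_iM^{-1/2}A_iM^{-1/2}\big).$$

*Proof.* In coordinates where $R=I$, obtain $Z$ from $M$ by raising every eigenvalue below $1$ to $1$. Then $Z^{-1}\preceq M^{-1}$. Part 1 of Lemma 3 gives $D(R,Z)\le4S(R,M)$. Both statements are invariant under the change of coordinates, so (9) yields
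$$f_{R,W}(C)\le4W\,S(R,M)+\sum_{i\in C}w_i\operatorname{tr}(M^{-1}B_i).$$
Let $\Pi_i$ project onto the range of $M^{-1/2}B_iM^{-1/2}$. Then $\operatorname{tr}(M^{-1}B_i)=\operatorname{tr}(\Pi_iM^{-1/2}B_iM^{-1/2})$. The lemma follows from $B_i\preceq A_i$ and the rank bound in (8). $\square$

For (5), take $M=M_C$. If $\Pi_i$ has rank $r$, the $i$th trace in Lemma 4 is at most the sum of the $r$ largest eigenvalues of $M^{-1}A_i$. By part 3 of Lemma 3, that sum is at most
$$2D(A_i,M)+2r\le2D(A_i,M)+34S(A_i,R).$$
Summing and using (1) proves (5).

For (6), apply Lemma 4 to $(R',W')$ with $M=Z_C$, where $Z_C$ and $B_i$ still refer to $(R,W)$. Since $A_i\preceq2R+B_i\preceq2M+B_i$, the $i$th trace is at most
$$34S(A_i,R')+\operatorname{tr}(M^{-1}B_i).$$
By (2), $4W'S(R',M)\le8W'S(R,R')+4W'D(R,M)$. By (9), both $W\,D(R,M)$ and $\sum_{i\in C}w_i\operatorname{tr}(M^{-1}B_i)$ are at most $f(C)$. Combining these bounds proves (6).

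## Appendix C: Proof of Theorem 3

We first show that the templates describe an optimal partition.

**Lemma 5.** *We have $\Phi=O(\mathrm{OPT})$. The nonempty groups $C^*_1,\dots,C^*_m$ of an optimal partition can be given templates, indexed by $g$, such that*
$$f_g(C_g^*)\le b_g,\qquad\sum_{i\in C_g^*}w_ic_{ig}\le2b_g,\qquad\sum_gb_g=O(\mathrm{OPT}).$$

*Proof.* In an optimal group $C$, choose the member $R$ that minimizes $D(R,M_C)$. Applied to a pair, (1) gives $2S(A_i,R)\le D(A_i,M_C)+D(R,M_C)$. Hence $s_R(C)\le F(C)$. The best choice of anchors therefore costs at most OPT, and $\Phi=O(\mathrm{OPT})$.

Conversely, assign each input to its nearest anchor. Inequality (4) with $W=w$ and the last claim of Theorem 2 give
$$\mathrm{OPT}\le12\Phi+36w\Phi\le48w\Phi.\tag{10}$$

Now fix an optimal group $C$. Let $\Phi_C$ be the contribution of its members to $\Phi$, and let $R\in K$ minimize $S(R,M_C)$. Comparing $R$ with the nearest anchor of each member and applying (2), we get
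$$w(C)S(R,M_C)\le2\Phi_C+F(C).$$
A second application of (2) gives
$$s_R(C)\le F(C)+2w(C)S(R,M_C)\le3F(C)+4\Phi_C .$$
Choose the power of two $W$ with $w(C)\le W<2w(C)$. By (5),
$$f_{R,W}(C)\le112F(C)+152\Phi_C .$$

Let $b$ be the least number of the form $2^t\Phi/k$, with integer $t\ge0$, that is at least $152(F(C)+\Phi_C)$. Then
$$b\le304(F(C)+\Phi_C)+\Phi/k .$$
By (10), this is at most $15000\,w\Phi$, so $(R,W,b)$ is a template. Each of $f_{R,W}(C)$, $s_R(C)$ and $w(C)b/W$ is at most $b$, which proves the first two inequalities. The budgets sum to at most $304\,\mathrm{OPT}+305\,\Phi=O(\mathrm{OPT})$. $\square$

**Solving the relaxation.** For the list in Lemma 5, the indicator vectors of the optimal groups satisfy step 1 of Algorithm 1. They leave slack $b_g$ in each budget constraint and slack $\sum_gb_g$ in the assignment constraint.

The constraints are convex on a product of simplices, with computable subgradients. The ellipsoid method therefore finds a solution in time polynomial in the dimension and in the logarithm of the ratio of Lipschitz constants to slack (Grötschel, Lovász, and Schrijver 1988). This logarithm is polynomial in the input length. Indeed, the slack is at least $\Phi/k$, and every nonzero $S(A_i,A_j)$ is half the logarithm of a rational number greater than one of polynomial bit length. There are at most $k|\mathcal P|^k$ lists, which gives the stated running time.

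**Rounding.** Consider the same list, and let $C_g$ be the groups produced in step 2. For each $i$, the indices with $y_{ig}\ge1/(2k)$ carry mass at least $1/2$. The chosen index $g(i)$ thus satisfies $c_{i,g(i)}\le2\sum_gc_{ig}y_{ig}$, and so
$$\sum_iw_ic_{i,g(i)}\le6\sum_gb_g .$$
By (7), $f_g(C_g)\le4kb_g$. Inequality (4) now gives
$$F(C_g)\le12s_{R_g}(C_g)+4kb_g+8k\,w(C_g)\frac{b_g}{W_g}\le4kb_g+12k\sum_{i\in C_g}w_ic_{ig}.$$
The total cost is at most $76k\sum_gb_g=O(k)\cdot\mathrm{OPT}$. This proves Theorem 3.

## Appendix D: Proof of Theorem 4

### D.1 The Relaxation

Use variables $y_{ip}\ge0$ for all $p\in\mathcal P$, with $\sum_py_{ip}=1$ for each $i$. Define
$$L_i=\sum_pc_{ip}y_{ip},\qquad o_p=\max\Big\{\max_iy_{ip},\ \frac{\hat f_p(y_{\cdot p})}{b_p}\Big\}.$$
The quantity $o_p$ is convex in $y$ and measures how many copies of template $p$ are used. Consider the program
$$\text{minimize}\quad\Psi=\sum_iw_iL_i+\sum_pb_po_p\qquad\text{subject to}\quad\sum_po_p\le k .$$

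Assign each optimal group to its template from Lemma 5. By subadditivity of $f_p$, the value $o_p$ is at most the number of groups assigned to $p$. This solution is feasible and has $\Psi\le3\sum_gb_g$.

As in Appendix C, we solve the program in polynomial time, with tolerance $\Phi$ in the objective and $1/2$ in the constraint. We obtain $y$ with
$$\Psi=O(\mathrm{OPT}),\qquad\sum_po_p\le k+\tfrac12 .$$

### D.2 Rounding

Write $y_i(P)=\sum_{p\in P}y_{ip}$, and put
$$\delta=\frac1{4(k+1)},\qquad\rho_i=\frac{L_i}\delta>0,\qquad N_i=\{p:c_{ip}\le\rho_i\}.$$
Markov's inequality gives $y_i(N_i)\ge1-\delta$. Renumber the inputs so that $\rho_1\le\dots\le\rho_n$.

Initially no template is claimed. Process $i=1,\dots,n$ in order. If the claimed templates in $N_i$ have $y_i$-mass less than $\delta$, make $i$ a *leader* and let it claim the set $P_i$ of all unclaimed templates in $N_i$.

Every leader $j$ satisfies
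$$O_j:=\sum_{p\in P_j}o_p\ge y_j(P_j)>1-2\delta=\frac{k+1/2}{k+1}.$$
The sets $P_j$ are disjoint, so there are at most $k$ leaders.

For a leader $j$, set $z_{ij}=y_i(N_i\cap P_j)$ if $i\ge j$, and $z_{ij}=0$ otherwise. Just after $i$ is processed, the claimed part of $N_i$ has $y_i$-mass at least $\delta$. Hence $\delta\le\sum_jz_{ij}\le1$. The thresholds
$$\theta_j=\frac{O_j}{4(k+1)^2}$$
sum to less than $\delta$. We can therefore assign each $i$ to a leader $j$ with $z_{ij}\ge\theta_j$. Let $C_j$ be the resulting groups.

### D.3 The Cost

If $z_{ij}>0$, then $\rho_j\le\rho_i$ and some template lies in $N_i\cap N_j$. Applying (2) through its anchor gives
$$S(A_i,A_j)\le4\rho_i.\tag{11}$$
Fix a leader $j$, and define
$$E_j=\sum_{p\in P_j}b_po_p+\sum_iw_i\rho_iz_{ij},\qquad W'=\frac{E_j}{\rho_jO_j},\qquad h=f_{A_j,W'} .$$

For $p\in P_j$, let $y^p$ be the vector whose $i$th entry is $y_{ip}$ if $i\ge j$ and $p\in N_i$, and is zero otherwise. Then $z_{\cdot j}=\sum_{p\in P_j}y^p$ and $\hat f_p(y^p)\le b_po_p$. The level sets $\{i:y^p_i>t\}$ are empty for $t\ge o_p$.

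Apply (6) to these level sets and integrate over $t\in[0,o_p]$. Using (11), we get
$$\hat h(y^p)\le\Big(1+\frac{4W'}{W_p}\Big)b_po_p+8W'S(R_p,A_j)\,o_p+136\sum_iw_i\rho_iy_i^p .$$
Since $S(R_p,A_j)+b_p/W_p=c_{jp}\le\rho_j$, it follows that
$$\hat h(y^p)\le b_po_p+8W'\rho_jo_p+136\sum_iw_i\rho_iy_i^p .$$
Summing over $p\in P_j$ and using subadditivity of $\hat h$ gives $\hat h(z_{\cdot j})\le144E_j$. By (7), $h(C_j)\le144E_j/\theta_j$.

Now apply (4) with reference $A_j$ and weight $W'$. By (11), $O_j\ge1/2$, and $\rho_j\le\rho_i$ on $C_j$,
$$F(C_j)\le48\sum_{i\in C_j}w_i\rho_i+\frac{144E_j}{\theta_j}+\frac{288\,w(C_j)\rho_jO_j}{\theta_j}\le1200(k+1)^2\Big(E_j+\sum_{i\in C_j}w_i\rho_i\Big).$$
Both $\sum_jE_j$ and $\sum_iw_i\rho_i$ are at most $\Psi/\delta$. Therefore
$$\sum_jF(C_j)\le9600(k+1)^3\,\Psi=O(k^3)\cdot\mathrm{OPT}.$$
This proves Theorem 4.
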